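# A Truncated Quadratic Penalty Method Is Asymptotically Efficient at Regular Minimizers of Expectation-Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth nonconvex problems whose objective, equality constraints and inequality constraints are expectations. We analyze a variant of Guo's single-loop quadratic penalty method. It draws one sample per iteration, truncates its multiplier estimate, and increases the penalty slightly faster than $\sqrt k$. We assume bounded Lipschitz gradients, bounded variances, mean-square Lipschitz constraint samples, a global regularity condition, and uniform LICQ near the feasible set.

Suppose the iterates converge to a minimizer satisfying strict complementarity, second-order sufficiency and local smoothness conditions. On this event, the averaged iterates and multipliers have the same first-order expansion as sample average approximation, and their limiting covariance equals the local asymptotic minimax bound. The event has probability one if that minimizer is the only KKT point and the near-feasible set is bounded. The same run finds an $\epsilon$-stochastic-stationary point with $\mathcal O(\epsilon^{-4}\log^{5/2}(1/\epsilon))$ samples, without the local conditions.

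**Contents**

- 1 Introduction, notations and algorithm
  - 1.1 Introduction
  - 1.2 Algorithm and Notations
- 2 Analysis
  - 2.1 Assumptions
  - 2.2 Comparison with other works
  - 2.3 Worst-case complexity
  - 2.4 Asymptotic efficiency
- A The local asymptotic minimax bound

## 1 Introduction, notations and algorithm

### 1.1 Introduction

Let $\mathcal E$ and $\mathcal I$ partition $[m]=\{1,\dots,m\}$. The problem is

$$
\min_{x\in\mathbb R^n} f(x)=\mathbb E[\bar f(x,\xi)]\quad\text{s.t.}\quad c_i(x)=0\ (i\in\mathcal E),\quad c_j(x)\le0\ (j\in\mathcal I), \tag{1}
$$

where $c(x)=\mathbb E[\bar c(x,\xi)]$. The law of $\xi$ is accessible only through independent samples.

Let $\mathcal D=\{\lambda\in\mathbb R^m:\lambda_j\ge0\text{ for }j\in\mathcal I\}$, and let $\mathcal P$ be the projection onto $\mathcal D$. The constraint violation is $p(x)=\|\mathcal P(c(x))\|$, and the quadratic merit function is $m_\rho=f+\frac\rho2p^2$. Define the KKT residual

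$$
\operatorname{res}(x)=\inf_{\lambda\in\mathcal D}\Big\{\|\nabla f(x)+\nabla c(x)^T\lambda\|+p(x)+\sum_{i\in[m]}|\lambda_ic_i(x)|\Big\}. \tag{2}
$$

**Definition 1.** A random point $x$ is $\epsilon$-stochastic-stationary if $\mathbb E[\operatorname{res}(x)]\le\epsilon$.

This residual dominates those in [1, 2]. Guo [1] takes stochastic gradient steps on $m_{\rho_k}$ and applies variance reduction only to the constraint values. Balancing the terms of that analysis gives $\rho_k\sim k^{1/6}$ and complexity $\tilde{\mathcal O}(\epsilon^{-6})$; see also [2].

How much accuracy must such a simple method give up? The benchmark is sample average approximation (SAA), which stores $K$ samples, solves the empirical problem exactly, and has error of order $K^{-1/2}$. A quadratic penalty appears unable to compete. Its bias is of order $1/\rho_k$, so it needs $\rho_k\gg\sqrt k$. Yet $k$ samples determine $c$ only to accuracy $k^{-1/2}$, so the error in the estimated merit gradient then diverges.

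We show that this divergence is harmless. One schedule, using no problem constants and no target accuracy, has both of the following properties under Assumptions 1–4.

1. **Efficiency (Theorem 2 and Proposition 1).** On the event of convergence to a regular minimizer (Assumption 5), the averaged iterates and multipliers have the first-order expansion of SAA on the same samples. Their covariance equals the local asymptotic minimax bound. The method uses no Hessians, linear solves or stored samples.
2. **Worst-case complexity (Theorem 1).** From any initial point, $\tilde{\mathcal O}(\epsilon^{-4})$ samples suffice. The exponent matches the lower bound for smooth unconstrained problems with bounded variance [3].

The reason is that the estimation error $e_k$ changes slowly, and the large penalty makes the iterate follow the perturbed constraint $c+e_k$. Thus $e_k$ displaces the iterate by an amount of order $\|e_k\|$, without amplification by $\rho_k$. Both proofs use a change of variables that removes this displacement.

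### 1.2 Algorithm and Notations

Choose any $\eta_1,\rho_1,\Lambda_1>0$ and $\omega_1\in(0,1]$. With $\ell_k=(1+\log k)^{1/8}$, set

$$
\eta_k=\frac{\eta_1}{\sqrt k\,\ell_k^9},\qquad \omega_k=\frac{\omega_1}{\sqrt k\,\ell_k^7},\qquad \rho_k=\rho_1\sqrt k\,\ell_k^2,\qquad \Lambda_k=\Lambda_1\ell_k. \tag{3}
$$

**Algorithm 1** Truncated penalty method for (1).

Input: $x_1$ and $K$. Set $x_0=x_1$ and $C_1=0$. For $k=1,\dots,K$:

1. Let $\lambda_k$ be the projection of $\rho_k\mathcal P(C_k)$ onto the ball of radius $\Lambda_k$ about the origin.
2. Draw $\xi_k$ and set $\bar d_k=\nabla\bar f(x_k,\xi_k)+\nabla\bar c(x_k,\xi_k)^T\lambda_k$.
3. Set $x_{k+1}=x_k-\eta_k\bar d_k$.
4. Set $C_{k+1}=\bar c(x_k,\xi_k)+(1-\omega_k)\big(C_k-\bar c(x_{k-1},\xi_k)\big)$.

Output: $\bar x_K=\frac1K\sum_kx_k$, $\bar\lambda_K=\frac1K\sum_k\lambda_k$, and $x_{\hat K}$, where $\hat K$ is independent and uniform on $[K]$.

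Besides the schedule and the averaging, there are two changes from [1]. The multiplier is truncated. The constraint estimate also lags by one step, which makes $\lambda_k$ independent of $\xi_k$ and lets one sample serve all three estimates.

**Notations:** Norms are Euclidean or spectral. We write $J=\nabla c\in\mathbb R^{m\times n}$ and $J_k=J(x_k)$. Expectation given $\xi_1,\dots,\xi_{k-1}$ is $\mathbb E_k$, and $\Delta a_k=a_{k+1}-a_k$. Put

$$
s_k=\|x_k-x_{k-1}\|,\qquad e_k=C_k-c(x_{k-1}),\qquad \zeta_k=\bar d_k-\nabla f(x_k)-J_k^T\lambda_k .
$$

The letter $M$ denotes a constant that may change between occurrences. Note that $\lambda_k$ is the projection of $\rho_kC_k$ onto $\mathcal D\cap\{\|\lambda\|\le\Lambda_k\}$.

## 2 Analysis

### 2.1 Assumptions

The following four assumptions hold throughout, with positive constants $L,\sigma,\delta_0$.

**Assumption 1.** The function $f$ is bounded below by $f_{\inf}$. The maps $\nabla f$ and $J$ are $L$-Lipschitz and bounded in norm by $L$.

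**Assumption 2.** The sample functions are continuously differentiable in $x$. The estimates $\nabla\bar f$, $\nabla\bar c$ and $\bar c$ are unbiased, with mean squared errors at most $L^2$. For all $x,x'$,
$$\mathbb E\|\bar c(x,\xi)-\bar c(x',\xi)\|^2\le L^2\|x-x'\|^2.$$

**Assumption 3.** For all $x$, $\|J(x)^T\mathcal P(c(x))\|\ge\sigma p(x)$.

**Assumption 4 (uniform LICQ).** If $p(x)\le2\delta_0$, then $\|J(x)^T\nu\|\ge\sigma\|\nu\|$ for every $\nu$ that vanishes on $\{j\in\mathcal I:c_j(x)\le-2\delta_0\}$.

**Remark 1.** Assumption 4 is not made in [1]. When $\{p\le1\}$ is bounded, it follows by compactness from ordinary LICQ at feasible points, after decreasing $\sigma$.

Unlike [1], we do not assume that $c$ is bounded on $\mathbb R^n$. Under Assumption 3, the gradient ascent flow of $p$ from an infeasible point increases $p$ at rate at least $\sigma^2$ forever. Boundedness would therefore force every point to be feasible.

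### 2.2 Comparison with other works

| | Constraints | Mean-square Lipschitz | CQ | $\epsilon$ as prior | Complexity |
|---|---|---|---|---|---|
| [4] | equality | $\bar c,\nabla\bar f,\nabla\bar c$ | Assumption 3 type | no | $\tilde{\mathcal O}(\epsilon^{-5})$ |
| Fletcher-type method, see [2, §1.2] | equality | $\bar c,\nabla\bar f,\nabla\bar c$ | strong LICQ | yes | $\mathcal O(\epsilon^{-3})$ |
| [5] | inequality | $\bar c$ | Slater type | yes | $\mathcal O(\epsilon^{-6})$ |
| [1, 2] | both | $\bar c$ | Assumption 3 | no | $\tilde{\mathcal O}(\epsilon^{-6})$ |
| This paper | both | $\bar c$ | Assumptions 3, 4 | no | $\tilde{\mathcal O}(\epsilon^{-4})$ |

*Table 1: Sample complexities. The second row also requires Lipschitz Hessians. Reference [5] allows weakly convex functions and returns a point near an approximate KKT point.*

The limit law of SAA is classical [6]. Efficiency of averaged stochastic gradient methods originates with Ruppert and Polyak–Juditsky; see [7]. For known constraints, the lower bound and efficient methods are developed in [8, 9]. Asymptotic normality with known constraints has also been studied for SQP [10] and for penalty methods [11]. We know of no earlier efficiency theorem for a penalty method with expectation constraints.

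Several tools are borrowed. The estimator in step 4 comes from [12, 13]. Truncating the multiplier amounts to Huber smoothing of an exact penalty, as in [5]. The Moreau envelope argument follows [14], and the summation by parts in Theorem 2 follows [7].

### 2.3 Worst-case complexity

In this subsection, $M$ and the meaning of "large $k$" depend only on $L,\sigma,\delta_0$, $f(x_1)-f_{\inf}$, $\|c(x_1)\|$ and the four parameters in (3). The series $\sum_kk^{-1}\ell_k^{-a}$ converges for $a>8$.

We use the following fact, which is immediate by induction. Suppose $0<\tau_k\le1$, $k\tau_k\to\infty$, $\gamma_k>0$ and $\gamma_{k+1}/\gamma_k=1+\mathcal O(1/k)$. For a nonnegative sequence $a_k$,

$$
a_{k+1}\le(1-\tau_k)a_k+M\tau_k\gamma_k\quad\Longrightarrow\quad a_k=\mathcal O(\gamma_k). \tag{4}
$$

**Lemma 1.** One has

$$
e_{k+1}=(1-\omega_k)e_k+v_k,\qquad v_k=\omega_k\big(\bar c(x_k,\xi_k)-c(x_k)\big)+v_k', \tag{5}
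$$

where $\mathbb E_kv_k'=0$ and $\mathbb E_k\|v_k'\|^2\le L^2s_k^2$. Moreover,

$$
\mathbb E_ks_{k+1}^2\le M\eta_k^2\ell_k^2\le M\omega_k^2,\qquad \mathbb E_k\|v_k\|^2\le M(\omega_k^2+s_k^2),\qquad \mathbb E\|e_k\|^2\le M\omega_k . \tag{6}
$$

Almost surely, $\ell_k^2e_k\to0$ and $\ell_ks_k\to0$.

*Proof.* Let $n_k(x)=\bar c(x,\xi_k)-c(x)$. Step 4 gives (5) with $v_k'=(1-\omega_k)(n_k(x_k)-n_k(x_{k-1}))$. The bound on $v_k'$ and the first two bounds in (6) follow from Assumptions 1–2 and $\|\lambda_k\|\le\Lambda_k$. Since $\mathbb E_kv_k=0$,
$$\mathbb E\|e_{k+1}\|^2\le(1-\omega_k)\mathbb E\|e_k\|^2+M\omega_k^2,$$
and (4) gives the third bound.

For large $k$,
$$\mathbb E_k[\ell_{k+1}^4\|e_{k+1}\|^2]\le\ell_k^4\|e_k\|^2+\ell_{k+1}^4\mathbb E_k\|v_k\|^2 .$$
The last terms have summable expectations, so $\ell_k^4\|e_k\|^2$ converges almost surely by supermartingale convergence. Its mean tends to zero, so its limit is zero. Finally, $\sum_k\ell_k^2\mathbb Es_k^2<\infty$. ∎

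**Lemma 2.** There is a map $A:\mathbb R^n\to\mathbb R^{n\times m}$, bounded by $M$ and $M$-Lipschitz, with the following property. If $p(x)\le\delta_0$, and if $i\in\mathcal E$ or $c_i(x)\ge-\delta_0$, then $[J(x)A(x)e]_i=e_i$ for every $e$.

*Proof.* Let $\chi(t)=\min\{1,\max\{0,2-t/\delta_0\}\}$. Let $S(x)$ be diagonal, with entries $1$ for $i\in\mathcal E$ and $\chi(-c_j(x))$ for $j\in\mathcal I$. The matrix $G=SJJ^TS+I-S$ is bounded and Lipschitz in $x$. On $\{p\le2\delta_0\}$, Assumption 4 gives
$$G\succeq\sigma^2S^2+I-S\succeq\min\{\tfrac12,\tfrac{\sigma^2}4\}I .$$
Define $A=\chi(p)J^TSG^{-1}$ on this set and $A=0$ elsewhere. This map is bounded and Lipschitz. Where $p\le\delta_0$, one has $SJA=I-(I-S)G^{-1}$. The rows with $S_{ii}=1$ give the claim. ∎

Fix $\beta=5L+2$, and take $k$ large enough that $\Lambda_k\ge\max\{1,2L/\sigma\}$. Define the shifted iterate $y_k=x_k+A(x_k)e_k$ and the envelope

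$$
\psi_k(y)=\min_z\Big\{\frac{f(z)-f_{\inf}}{\Lambda_k}+p(z)+\frac\beta2\|z-y\|^2\Big\}. \tag{7}
$$

Here $p(z)=\max\{\nu^Tc(z):\nu\in\mathcal D,\ \|\nu\|\le1\}$, so the minimized function is strongly convex. Let $z_k$ be its minimizer at $y_k$, and put $t_k=y_k-z_k$. For some $\hat\nu_k$ attaining the maximum that defines $p(z_k)$,

$$
\beta t_k=\nabla f(z_k)/\Lambda_k+J(z_k)^T\hat\nu_k . \tag{8}
$$

In particular, $\|t_k\|\le M$. If $z_k$ is infeasible, then $\hat\nu_k=\mathcal P(c(z_k))/p(z_k)$, and Assumption 3 gives $\beta\|t_k\|\ge\sigma/2$. If $z_k$ is feasible, then $[\hat\nu_k]_ic_i(z_k)=0$ for every $i$.

**Lemma 3.** For a large index $k_0$, one has $\sum_{k\ge k_0}\eta_k\Lambda_k\mathbb E\|t_k\|^2\le M$.

*Proof.* We omit the index $k$ and put $\nu=\lambda/\Lambda$ and $A=A(x)$. Since $t=x-z+Ae$,
$$\|J(x)t-(c(x)+J(x)Ae-c(z))\|\le\tfrac L2\|x-z\|^2.$$
Combining this with (8) and the Lipschitz continuity of $\nabla f$ and $J$ gives

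$$
\begin{aligned}
\langle t,\nabla f(x)/\Lambda+J(x)^T\nu\rangle
&\ge\beta\|t\|^2-2L\|t\|\|x-z\|-L\|x-z\|^2+X\\
&\ge2\|t\|^2-M\|e\|^2+X,
\end{aligned}
$$

where

$$
X=\langle\nu-\hat\nu,\,C-c(z)\rangle+\langle\nu-\hat\nu,\,c(x_k)-c(x_{k-1})\rangle+\langle\nu-\hat\nu,\,(J(x)A-I)e\rangle .
$$

We bound the three terms of $X$.

- The projection property of $\lambda$ gives $\langle\nu-\hat\nu,C\rangle\ge-\Lambda/\rho$. Maximality of $\hat\nu$ gives $\langle\hat\nu-\nu,c(z)\rangle\ge0$. The first term is therefore at least $-\Lambda/\rho$.
- The second term is at least $-2Ls$.
- Suppose $\|e\|+s+\|t\|$ is below a sufficiently small constant. Then $z$ is feasible and $p(x)\le\delta_0$. Every $j\in\mathcal I$ with $c_j(x)<-\delta_0$ has $c_j(z)<0$ and $[C]_j<0$, so $\nu_j=\hat\nu_j=0$. The third term then vanishes by Lemma 2. In all cases its absolute value is at most $M\|e\|(\|e\|+s+\|t\|)$.

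Young's inequality now yields

$$
\langle t,\nabla f(x)+J(x)^T\lambda\rangle\ge\Lambda\Big(\|t\|^2-M\big(\|e\|^2+s+s^2+\Lambda/\rho\big)\Big). \tag{9}
$$

Next,
$$\Delta y_k=-\eta_k\bar d_k+A(x_k)(v_k-\omega_ke_k)+(A(x_{k+1})-A(x_k))e_{k+1}.$$
The last summand has norm at most $Ms_{k+1}\|e_k\|+M\min\{1,s_{k+1}\}\|v_k\|$. By (6), $\mathbb E\|\Delta y_k\|^2\le M\omega_k^2$ and
$$\mathbb E_k\langle t,\Delta y_k\rangle\le-\eta\langle t,\nabla f(x)+J(x)^T\lambda\rangle+M\omega\|t\|\|e\|+M(\omega^2+s^2).$$

Since $\psi_{k+1}\le\psi_k$, testing (7) with $z_k$ gives
$$\psi_{k+1}(y_{k+1})\le\psi_k(y_k)+\beta\langle t_k,\Delta y_k\rangle+\tfrac\beta2\|\Delta y_k\|^2 .$$
Apply (9), (6) and $M\omega\|t\|\|e\|\le\frac12\eta\Lambda\|t\|^2+M\omega^2\|e\|^2/(\eta\Lambda)$. This gives

$$
\mathbb E\psi_{k+1}(y_{k+1})\le\mathbb E\psi_k(y_k)-\frac\beta2\eta_k\Lambda_k\mathbb E\|t_k\|^2+M\Big(\frac{\eta_k\Lambda_k^2}{\rho_k}+\frac{\omega_k^3}{\eta_k\Lambda_k}\Big). \tag{10}
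$$

The last term is at most $Mk^{-1}\ell_k^{-9}$. Also $\psi_k\ge0$ and $\mathbb E\psi_{k_0}(y_{k_0})\le M$. Summing (10) proves the lemma. ∎

**Lemma 4.** Let $q_k=\max\{0,p(x_k)-1\}$. For a large index $k_0$, one has $\sum_{k\ge k_0}\eta_k\Lambda_k\mathbb Eq_k\le M$.

*Proof.* The number $q_k$ is the distance from $c(x_k)$ to the convex set $\{a:\|\mathcal P(a)\|\le1\}$. Squared distance to a convex set has a $2$-Lipschitz gradient. Put $\nu=\mathcal P(c(x_k))/p(x_k)$ if $q_k>0$, and $\nu=0$ otherwise. Then
$$\mathbb E_kq_{k+1}^2\le q_k^2-2\eta_kq_k\langle J_k^T\nu,\nabla f(x_k)+J_k^T\lambda_k\rangle+M(1+q_k)\eta_k^2\ell_k^2 .$$

Let $\tilde e=C_k-c(x_k)$ and $\delta_1=\min\{1/2,\sigma^2/(4L^2)\}$. Suppose $q_k>0$ and $k$ is large.

If $\|\tilde e\|\le\delta_1p(x_k)$, the truncation is active and $\|\lambda_k/\Lambda_k-\nu\|\le2\delta_1$. By Assumption 3, the inner product is at least $\sigma^2\Lambda_k/2-L^2\ge\sigma^2\Lambda_k/4$. Otherwise $q_k\le p(x_k)^2\le\|\tilde e\|^2/\delta_1^2$. Hence, in all cases,
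$$\mathbb E_kq_{k+1}^2\le q_k^2-\tfrac{\sigma^2}4\eta_k\Lambda_kq_k+M\eta_k\Lambda_k\|\tilde e\|^2+M\omega_k^2 .$$
Since $\mathbb E\|\tilde e\|^2\le M\omega_k$, the error terms have summable expectations. ∎

**Theorem 1.** Under Assumptions 1–4, for every $K\ge1$,

$$
\mathbb E[\operatorname{res}(x_{\hat K})]\le MK^{-1/4}(1+\log K)^{5/8}. \tag{11}
$$

Thus $\mathcal O(\epsilon^{-4}\log^{5/2}(1/\epsilon))$ samples give an $\epsilon$-stochastic-stationary point. Moreover, $\liminf_k\ell_k\operatorname{res}(x_k)=0$ almost surely.

*Proof.* For $k\ge k_0$, we claim that
$$\operatorname{res}(x_k)\le M\Lambda_k(\|t_k\|+\|e_k\|)+q_k .$$
If $z_k$ is feasible, use $\lambda=\Lambda_k\hat\nu_k$ in (2). The claim follows from (8), complementarity at $z_k$, and $\|x_k-z_k\|\le\|t_k\|+M\|e_k\|$. If $z_k$ is infeasible, use $\lambda=0$. Then $\operatorname{res}(x_k)\le L+1+q_k$, while $\|t_k\|\ge\sigma/(2\beta)$.

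The sequence $\eta_k\Lambda_k$ decreases. Lemmas 1, 3 and 4 and the Cauchy–Schwarz inequality give

$$
\frac1K\sum_{k\le K}\mathbb E\operatorname{res}(x_k)\le M\Big(\frac1K+\frac{\Lambda_K}{\sqrt{K\eta_K\Lambda_K}}+\Lambda_K\sqrt{\omega_K}+\frac1{K\eta_K\Lambda_K}\Big)\le MK^{-1/4}\ell_K^5 .
$$

This is (11). It also implies $\mathbb E\min_{K/2<k\le K}\ell_k\operatorname{res}(x_k)\to0$, and Fatou's lemma gives the last claim. ∎

**Remark 2.** As in [1, Definition 1], stationarity requires the existence of a suitable multiplier. We do not claim that $\lambda_{\hat K}$ certifies (11). Also, $M$ includes the time needed for $\Lambda_k$ to exceed a problem-dependent threshold. This time is very long if $\Lambda_1$ is far below that threshold.

### 2.4 Asymptotic efficiency

Let $(x^*,\lambda^*)$ be a KKT pair and $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$. Let $\mathcal A$ consist of $\mathcal E$ and the inequalities active at $x^*$. By Assumption 4, $J_*=\nabla c_{\mathcal A}(x^*)$ has full row rank.

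**Assumption 5 (regular minimizer).** Near $x^*$, the functions $f$ and $c$ have Lipschitz Hessians, and $x\mapsto(\nabla\bar f(x,\xi),\nabla\bar c(x,\xi))$ is continuous in mean square. One has $\lambda_j^*>0$ for $j\in\mathcal A\cap\mathcal I$. The matrix $H=\nabla_{xx}^2\mathcal L(x^*,\lambda^*)$ is positive definite on $\ker J_*$.

For $\theta=(x,\lambda_{\mathcal A})$, define

$$
\bar\Psi(\theta,\xi)=\begin{pmatrix}\nabla\bar f(x,\xi)+\nabla\bar c_{\mathcal A}(x,\xi)^T\lambda_{\mathcal A}\\ \bar c_{\mathcal A}(x,\xi)\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}H&J_*^T\\J_*&0\end{pmatrix}. \tag{12}
$$

The map $\Psi=\mathbb E\bar\Psi(\cdot,\xi)$ vanishes at $\theta^*=(x^*,\lambda^*_{\mathcal A})$, where its Jacobian $\Gamma$ is nonsingular. Put
$$\Sigma=\Gamma^{-1}\operatorname{Cov}(\bar\Psi(\theta^*,\xi))\,\Gamma^{-1}.$$

Let $r_k=\|x_k-x^*\|$. For a small $\delta\in(0,1]$, define the event
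$$\mathcal G_k=\{\ell_kr_k\le\delta,\quad \ell_k^2\|e_k\|\le\delta,\quad \ell_ks_k\le\delta\}.$$
Constants may now depend on the instance. In Lemmas 5–6, $M$ does not depend on $\delta$.

On $\mathcal G_k$, for large $k$, the inactive coordinates of $C_k$ are negative and those of $\lambda_k$ vanish. We therefore restrict $c,J,C_k,e_k,v_k,\lambda_k$ and $\mathcal D$ to the coordinates in $\mathcal A$ in the calculations below.

Near $x^*$, set
$$B(x)=(J(x)-J_*)^T(J(x)J(x)^T)^{-1},$$
and extend $B$ to a bounded Lipschitz map on $\mathbb R^n$. Then $\|B(x)\|\le M\|x-x^*\|$. Near $x^*$, the matrix $T(x)=I-B(x)J(x)$ satisfies

$$
T(x)J(x)^T=J_*^T. \tag{13}
$$

This identity will cancel the product of the primal and multiplier errors, which is too large to bound in absolute value. Write $B_k=B(x_k)$ and $T_k=T(x_k)$, and define

$$
w_k=c(x_k)+e_k,\qquad a_k=x_k-x^*-B_kw_k,\qquad b_k=\ell_k^4\|e_k\|^2+\ell_ks_k+\frac{\omega_k^2+s_k^2}{\eta_k}.
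$$

One has $\|w_k-C_k\|\le Ls_k$. By (6),
$$\mathbb Eb_k\le M\gamma_k,\qquad\text{where }\gamma_k=k^{-1/2}\ell_k^{-3}.$$

**Lemma 5.** On $\mathcal G_k$, for large $k$,

$$
\Delta a_k=-\eta_k\big[H(x_k-x^*)+J_*^T(\lambda_k-\lambda^*)+T_k\zeta_k\big]-B_kv_k+\eta_kR_k, \tag{14}
$$

where

$$
\mathbb E_k\|R_k\|\le M(r_k^2+\ell_k\|w_k\|+b_k). \tag{15}
$$

Moreover, $\mathbb E_k[\|\Delta a_k\|^2+\|\Delta w_k\|^2]\le M(\omega_k^2+s_k^2)$.

*Proof.* One has $\Delta w_k=J_k\Delta x_k+\Delta e_k+\mathcal O(s_{k+1}^2)$ and $\|\Delta w_k\|\le Ls_{k+1}+\|\Delta e_k\|$. Expand
$$\Delta(B_kw_k)=B_k\Delta w_k+(\Delta B_k)w_k+(\Delta B_k)\Delta w_k .$$
Since $B$ is bounded and Lipschitz, and $w_k$ is bounded on $\mathcal G_k$, this gives $\|\Delta a_k\|\le M(s_{k+1}+\|\Delta e_k\|)$. The last assertion follows from (6). The expansion also gives
$$\Delta a_k=T_k\Delta x_k-B_k\Delta e_k+\mathcal O\big(s_{k+1}^2+s_{k+1}\|w_k\|+s_{k+1}\|\Delta e_k\|\big).$$
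The remainder has conditional mean norm at most $M\eta_k(\ell_k\|w_k\|+b_k)$.

By (13) and Taylor's theorem,
$$
\begin{aligned}
T_k\bar d_k&=T_k\nabla_x\mathcal L(x_k,\lambda^*)+J_*^T(\lambda_k-\lambda^*)+T_k\zeta_k,\\
T_k\nabla_x\mathcal L(x_k,\lambda^*)&=H(x_k-x^*)+\mathcal O(r_k^2).
\end{aligned}
$$
Finally, $\Delta e_k=v_k-\omega_ke_k$, and
$$\omega_k\|B_ke_k\|\le M\eta_k\ell_k^2r_k\|e_k\|\le M\eta_k(r_k^2+b_k).$$
Collecting the remainders proves (14) and (15). ∎

Let $Q$ be the orthogonal projector onto $\ker J_*$, and let $G_*=(J_*J_*^T)^{-1}$. Define

$$
\begin{aligned}
&u_k=Qa_k,\qquad \tilde w_k=w_k-\lambda^*/\rho_k,\qquad h_k=\|C_k-\lambda_k/\rho_k\|,\\
&W_k=\|u_k\|^2+\tilde w_k^TG_*\tilde w_k,\qquad D_k=\|u_k\|^2+h_k+\|\lambda_k-\lambda^*\|^2/\rho_k .
\end{aligned}
$$

Since $J_*(x_k-x^*)=w_k-e_k+\mathcal O(r_k^2)$, whenever $r_k$ is below a fixed small radius one has

$$
\|x_k-x^*-u_k\|\le M(\|w_k\|+\|e_k\|+r_k^2),\qquad r_k\le M(\|u_k\|+\|w_k\|+\|e_k\|). \tag{16}
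$$

The triangle inequality gives

$$
\|\tilde w_k\|\le h_k+\frac{\|\lambda_k-\lambda^*\|}{\rho_k}+Ls_k,\qquad \|w_k\|\le h_k+\frac{\|\lambda_k\|}{\rho_k}+Ls_k . \tag{17}
$$

On $\mathcal G_k$ the number $h_k$ is bounded. Also $\ell_k^4/\rho_k^2\le M/k\le Mb_k$. Consequently, on $\mathcal G_k$ for large $k$,

$$
W_k+r_k^2\le M(D_k+b_k),\qquad \|w_k\|\le M(D_k+b_k+1/\rho_k). \tag{18}
$$

**Lemma 6.** There are $\delta,\kappa>0$ such that, on $\mathcal G_k$ for large $k$,

$$
W_{k+1}\le W_k-\kappa\eta_k(W_k+D_k)+\pi_k+\mu_k . \tag{19}
$$

Here $\pi_k$ and $\mu_k$ vanish off $\mathcal G_k$ and satisfy
$$\pi_k\ge0,\qquad \mathbb E\pi_k\le M\eta_k\gamma_k,\qquad \mathbb E_k\mu_k=0,\qquad \mathbb E\mu_k^2\le M\omega_k^2/\ell_k^2 .$$

*Proof.* We omit the index $k$. Choose $\alpha>0$ such that $u^THu\ge\alpha\|u\|^2$ on $\ker J_*$ and such that $\mathcal D$ contains the ball of radius $\alpha$ about $\lambda^*$. The second requirement can be met by strict complementarity.

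*Tangential part.* Multiply (14) by $Q$, which removes the multiplier term. By (15) and (16),
$$\eta^{-1}\mathbb E_k\langle u,\Delta u\rangle\le-\alpha\|u\|^2+M\|u\|\big(\|e\|+r^2+\ell\|w\|+b\big).$$
On $\mathcal G_k$, $\|u\|\le Mr\le M\delta/\ell$. Equations (17) and (18) give
$$\|u\|(r^2+b)\le M\delta D+Mb,\qquad \ell\|u\|\|w\|\le M\delta(h+s)+M\|u\|\ell^2/\rho .$$
Young's inequality therefore yields

$$
\eta^{-1}\mathbb E_k\langle u,\Delta u\rangle\le-\tfrac\alpha2\|u\|^2+M\delta D+Mb . \tag{20}
$$

*Normal part.* Put $\varepsilon=\ell r+\ell^2\|e\|\le2\delta$. Using $\|\lambda\|\le\Lambda$ and $|\Delta(1/\rho_k)|\le M\omega^2$, one obtains
$$\mathbb E_k\Delta\tilde w=-\eta\big[J_*J_*^T(\lambda-\lambda^*)+\mathcal O(\varepsilon)\big]+\mathcal O(\omega^2).$$

For large $k$, the set onto which $\rho C$ is projected contains the ball of radius $\alpha$ about $\lambda^*$. Hence $\langle\rho C-\lambda,\lambda-\lambda^*\rangle\ge\alpha\|\rho C-\lambda\|$. It follows that
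$$\langle\tilde w,\lambda-\lambda^*\rangle\ge\alpha h+\|\lambda-\lambda^*\|^2/\rho-M\ell s .$$

By (17) and Young's inequality,
$$M\varepsilon\|\tilde w\|\le M\delta h+\frac{\|\lambda-\lambda^*\|^2}{2\rho}+M\frac{\varepsilon^2}\rho+Mb .$$
Since $\ell^2/\rho\to0$, (18) gives $\varepsilon^2/\rho\le\delta D+Mb$ for large $k$. Thus

$$
\eta^{-1}\mathbb E_k\langle\tilde w,G_*\Delta\tilde w\rangle\le-\alpha h-\frac{\|\lambda-\lambda^*\|^2}{2\rho}+M\delta D+Mb . \tag{21}
$$

*Conclusion.* Add (20) and (21), and fix $\delta$ small enough to absorb $M\delta D$. By (18), the sum is at most $-\frac\kappa2(W+D)+Mb$ for some $\kappa>0$.

Now expand $W_{k+1}-W_k$. On $\mathcal G_k$, let $\mu_k$ be its linear part minus the conditional mean of that part, and let $\pi_k$ be its quadratic part plus $M\eta b$. The bounds on $\pi_k$ and $\mu_k$ follow from Lemma 5 and $\|u\|+\|\tilde w\|\le M/\ell$. ∎

**Lemma 7.** Almost surely, $\liminf_k\ell_kr_k=0$ implies $\ell_kr_k\to0$. Moreover, for large $N$, let $I_k$ be the indicator of $\mathcal G_N\cap\dots\cap\mathcal G_k$. Then

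$$
\mathbb E[I_k(r_k^2+\|a_k\|^2)]=\mathcal O(\gamma_k),\qquad \sum_{k=N}^K\mathbb E[I_kD_k]=\mathcal O(K\gamma_K). \tag{22}
$$

*Proof.* Let $V_k=\ell_k^2W_k$. For large $k$, $\ell_{k+1}^2(1-\kappa\eta_k)\le\ell_k^2$. Hence, on $\mathcal G_k$,
$$V_{k+1}\le V_k+\ell_{k+1}^2(\pi_k+\mu_k).$$
The series $\sum\ell_{k+1}^2\mathbb E\pi_k$ and $\sum\ell_{k+1}^4\mathbb E\mu_k^2$ have terms of order at most $k^{-1}\ell_k^{-10}$ and $k^{-1}\ell_k^{-12}$. Therefore $\sum\ell_{k+1}^2(\pi_k+\mu_k)$ converges almost surely. So there are random $\epsilon_i\to0$ such that $V_j\le V_i+\epsilon_i$ whenever $\mathcal G_i,\dots,\mathcal G_{j-1}$ hold.

By (16) and Lemma 1, for small $r_k$,
$$\ell_kr_k\le M\sqrt{V_k}+o(1),\qquad \sqrt{V_k}\le M\ell_kr_k+o(1).$$
These comparisons apply at $k=j$ when $\mathcal G_{j-1}$ holds, because $s_j\to0$. Start at a sufficiently late $i$ with $\ell_ir_i$ sufficiently small. Induction shows that $\mathcal G_j$ holds for all $j\ge i$, and that
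$$\sup_{j\ge i}\ell_jr_j\le M(\ell_ir_i+\sqrt{\epsilon_i})+o(1).$$
This proves the first claim.

For the moments, (19) and $I_{k+1}\le I_k$ give
$$\mathbb E[I_{k+1}W_{k+1}]\le(1-\kappa\eta_k)\mathbb E[I_kW_k]-\kappa\eta_k\mathbb E[I_kD_k]+M\eta_k\gamma_k .$$
By (4), $\mathbb E[I_kW_k]=\mathcal O(\gamma_k)$. With (16) and (6), this proves the first bound in (22). For the second, divide the last display by $\eta_k$ and sum by parts, using $1/\eta_{k+1}-1/\eta_k\to0$. ∎

Write $\bar\theta_K=(\bar x_K,[\bar\lambda_K]_{\mathcal A})$. We say that $X_K=o_P(1)$ *on an event* $\Omega'$ if $X_K\mathbf 1_{\Omega'}\to0$ in probability.

**Theorem 2.** Let Assumptions 1–4 hold, let $x^*$ satisfy Assumption 5, and let $\Omega_*=\{x_k\to x^*\}$.

(1) On $\Omega_*$, the inactive coordinates of $\lambda_k$ almost surely vanish for large $k$, and

$$
\sqrt K(\bar\theta_K-\theta^*)=-\Gamma^{-1}\frac1{\sqrt K}\sum_{k=1}^K\bar\Psi(\theta^*,\xi_k)+o_P(1). \tag{23}
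$$

If $\mathbb P(\Omega_*)>0$, then $\sqrt K(\bar\theta_K-\theta^*)\Rightarrow\mathcal N(0,\Sigma)$ conditionally on $\Omega_*$.

(2) Suppose $\{p\le1\}$ is bounded. Almost surely, either $x_k$ converges to a KKT point satisfying Assumption 5, or it has a cluster point that is a KKT point violating Assumption 5. In particular, $\mathbb P(\Omega_*)=1$ if $x^*$ is the only KKT point.

*Proof.* **Step 1: localization.** We first show that $\|x-x^*\|\le M\operatorname{res}(x)$ near $x^*$. Suppose some $\lambda\in\mathcal D$ gives a small value $\varepsilon$ in (2). Its inactive coordinates are $\mathcal O(\varepsilon)$, so LICQ makes $\lambda_{\mathcal A}$ close to $\lambda^*_{\mathcal A}$. Strict complementarity then gives $c_{\mathcal A}(x)=\mathcal O(\varepsilon)$. Hence $\Psi(x,\lambda_{\mathcal A})=\mathcal O(\varepsilon)$, and nonsingularity of $\Gamma$ proves the bound.

By Theorem 1, almost surely $\ell_k\operatorname{res}(x_k)\to0$ along a subsequence. If $x^*$ is a cluster point of that subsequence, the bound just proved and Lemma 7 give $\ell_kr_k\to0$. In particular, this holds almost surely on $\Omega_*$.

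If $\{p\le1\}$ is bounded, the subsequence has a cluster point. That point is feasible, and LICQ keeps the corresponding multipliers bounded, so it is a KKT point. Points satisfying Assumption 5 are isolated KKT points and thus countable, so their exceptional null sets may be combined. This proves (2).

Up to a null set, $\Omega_*$ is the increasing union over $N$ of
$$\Omega_N=\Omega_*\cap\{I_k=1\text{ for all }k\ge N\}.$$
The claim about inactive multipliers follows. It remains to prove (23) on each $\Omega_N$. Sums below run from $N$ to $K$, since the earlier terms are negligible.

We use the following form of Lenglart's inequality. If a square-integrable martingale has predictable quadratic variation $o_P(K)$ on an event, then it is $o_P(\sqrt K)$ on that event.

**Step 2: the stationarity equation.** Divide (14) by $\eta_k$ and sum. Summation by parts and (22) give, on $\Omega_N$,
$$\sum\Delta a_k/\eta_k=\mathcal O_P(\sqrt{\gamma_K}/\eta_K)=o_P(\sqrt K).$$
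By (15), (18) and (22),
$$\sum\mathbb E[I_k\|R_k\|]=\mathcal O(K\ell_K\gamma_K+K\ell_K/\rho_K)=\mathcal O(\sqrt K/\ell_K).$$

Let $\zeta_k^*$ be the first block of $\bar\Psi(\theta^*,\xi_k)$. Consider the martingale differences
$$I_k\big(T_k\zeta_k-\zeta_k^*+B_kv_k/\eta_k\big).$$
Their conditional second moments are at most

$$
MI_k\Big(\|\lambda_k-\lambda^*\|^2+\varpi(x_k)+\ell_k^4r_k^2+(\ell_kr_k)^2\frac{s_k^2}{\eta_k^2\ell_k^2}\Big), \tag{24}
$$

where $\varpi(x)\to0$ as $x\to x^*$, by mean-square continuity. Each term in (24) sums to $o_P(K)$ on $\Omega_N$:

- The first has expected sum $\mathcal O(K\rho_K\gamma_K)=\mathcal O(K/\ell_K)$, by (22).
- The second tends to zero on $\Omega_N$.
- The third has mean $\mathcal O(\ell_k^4\gamma_k)$, which tends to zero.
- In the fourth, $\ell_kr_k\to0$ on $\Omega_N$, and the other factor has bounded mean by (6).

Consequently,

$$
\sum\big[H(x_k-x^*)+J_*^T(\lambda_k-\lambda^*)+\zeta_k^*\big]=o_P(\sqrt K). \tag{25}
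$$

**Step 3: the constraint equation.** By (5),
$$e_k=\bar c(x_k,\xi_k)-c(x_k)+v_k'/\omega_k-\Delta e_k/\omega_k .$$
Summation by parts gives $\sum\Delta e_k/\omega_k=\mathcal O_P(\omega_K^{-1/2})=o_P(\sqrt K)$.

The martingale differences $v_k'/\omega_k$ have second moments $\mathcal O(\ell_k^{-2})$, so their sum is $o_P(\sqrt K)$. The martingale differences $I_k(\bar c(x_k,\xi_k)-c(x_k)-\bar c(x^*,\xi_k))$ have second moments $\mathcal O(\gamma_k)$, by Assumption 2 and $c_{\mathcal A}(x^*)=0$. Hence, on $\Omega_N$,
$$\sum e_k=\sum\bar c(x^*,\xi_k)+o_P(\sqrt K).$$

Now $J_*(x_k-x^*)=w_k-e_k+\mathcal O(r_k^2)$. By (18) and (22), $\sum\mathbb E[I_k(\|w_k\|+r_k^2)]=o(\sqrt K)$. Therefore

$$
\sum\big[J_*(x_k-x^*)+\bar c(x^*,\xi_k)\big]=o_P(\sqrt K). \tag{26}
$$

Stacking (25) and (26) and inverting $\Gamma$ proves (23). The central limit theorem for independent identically distributed variables remains valid conditionally on any event of positive probability [15]. This gives the last claim of (1). ∎

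The leading term in (23) is the classical first-order expansion of the SAA solution [6]. Appendix A proves that $\Sigma$ is optimal.

**Corollary 1 (confidence intervals).** In Theorem 2, suppose $\mathbb P(\Omega_*)>0$. Fix an integer $d\ge2$ and a vector $g$ with $g^T\Sigma g>0$. For $K$ divisible by $d$, split the run into $d$ consecutive batches of equal length. Let $S_K$ be the sample standard deviation of the batch means of $g^T(x_k,[\lambda_k]_{\mathcal A})$. Conditionally on $\Omega_*$,
$$\sqrt d\;g^T(\bar\theta_K-\theta^*)/S_K\Rightarrow t_{d-1},$$
the Student law with $d-1$ degrees of freedom.

*Proof.* Apply (23) at $K/d,2K/d,\dots,K$ and subtract consecutive sums. After centering and multiplication by $\sqrt{K/d}$, the batch means converge jointly to independent $\mathcal N(0,g^T\Sigma g)$ variables. The continuous mapping theorem gives the result. ∎

**Remark 3.** The schedule serves three purposes.

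- The relation $\Lambda_k/\rho_k=o(k^{-1/2})$ removes the penalty bias.
- The relation $\eta_k\Lambda_k=o(\omega_k)$ makes the extra noise $v_k'$ from variance reduction negligible.
- The relation $\rho_k\omega_k^3/\eta_k^2\to0$ makes the multipliers converge in time-averaged mean square.

Theorem 2 is asymptotic, and our bounds on its remainder decay only logarithmically. We do not prove avoidance of saddle points, and we do not treat minimizers without strict complementarity.

## A The local asymptotic minimax bound

Let $P$ be the law of $\xi$. For a bounded measurable $g$ with $\mathbb Eg(\xi)=0$ and small $t$, define $dP_{t,g}=(1+tg)\,dP$. A loss is *subconvex* if it is nonnegative and its sublevel sets are closed, convex and symmetric.

**Proposition 1.** Under Assumptions 1–5, problem (1) with law $P_{t,g}$ has, for small $t$, a KKT pair $\theta_{t,g}$ that tends to $\theta^*$ as $t\to0$. For every sequence of estimators $\hat\theta_K$ based on $K$ samples and every subconvex loss $\varphi$,

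$$
\sup_{\mathcal H}\liminf_{K\to\infty}\max_{g\in\mathcal H}\ \mathbb E_{P_{1/\sqrt K,g}}\,\varphi\big(\sqrt K(\hat\theta_K-\theta_{1/\sqrt K,g})\big)\ge\mathbb E\varphi(Z). \tag{27}
$$

Here $Z\sim\mathcal N(0,\Sigma)$, and $\mathcal H$ ranges over finite sets of such functions $g$. If $\mathbb P(\Omega_*)=1$, then $\hat\theta_K=\bar\theta_K$ attains equality for every bounded continuous subconvex loss.

*Proof.* By Assumptions 2 and 5 and Fubini's theorem, the perturbed functions can be differentiated under the expectation near $x^*$. Their active KKT map is
$$\Psi_t(\theta)=\Psi(\theta)+t\,\mathbb E[g\bar\Psi(\theta,\xi)],$$
and the second summand is continuous near $\theta^*$.

The map $\Psi$ is a local diffeomorphism. Brouwer's theorem, applied to $\theta\mapsto\Psi^{-1}(-t\mathbb E[g\bar\Psi(\theta,\xi)])$, gives a zero $\theta_{t,g}=\theta^*+\mathcal O(t)$ of $\Psi_t$. The active inequality multipliers remain positive and the inactive constraints remain strict, so this zero is a KKT pair. Expanding $\Psi_t(\theta_{t,g})=0$ gives

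$$
\theta_{t,g}=\theta^*+t\,\mathbb E[g\phi]+o(t),\qquad \phi=-\Gamma^{-1}\bar\Psi(\theta^*,\xi). \tag{28}
$$

We use the following form of the Hájek–Le Cam theorem [16, Theorem 25.21]. Suppose the scores $g$ form a linear space, a parameter has the derivative (28) along each score, and the coordinates of $\phi$ lie in the $L^2$ closure of the scores. Then (27) holds with $Z\sim\mathcal N(0,\mathbb E\phi\phi^T)$. Here the scores are dense among mean-zero $L^2$ functions, and $\mathbb E\phi\phi^T=\Sigma$. This proves (27).

If $\mathbb P(\Omega_*)=1$, then (23) and Le Cam's third lemma give
$$\sqrt K(\bar\theta_K-\theta^*)\Rightarrow\mathcal N(\mathbb E[g\phi],\Sigma)\quad\text{under }P_{1/\sqrt K,g}.$$
By (28), the limit after centering at $\theta_{1/\sqrt K,g}$ is $\mathcal N(0,\Sigma)$ for each $g$. Equality follows for bounded continuous losses. ∎
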